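# A short penalty proof that surrogate convex reformulation of binary quadratically constrained programs attains the semidefinite bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider binary quadratically constrained quadratic programming (QCQP) with a linear objective. Zheng, Pan and Cui introduced a family of quadratic convex reformulations (QCR) of this problem, each with one surrogate constraint. They showed that every optimal solution of a certain semidefinite program (SDP) yields a best member of the family, and that the best continuous bound is the Lagrangian bound. We give a short, self-contained proof of both statements. Its only nontrivial step is to minimize a quadratic penalty function and differentiate once. No duality theorem or separation theorem is used, and the constraint qualification of the original paper is dropped. An example shows that the SDP may have no optimal solution even under that qualification. The equality of the bounds, read as suprema and infima, holds in all cases.

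**Keywords** Binary QCQP · Quadratic convex reformulation · Surrogate constraint · Semidefinite programming · Penalty function

## 1 Introduction

We study the binary program

$$
\begin{aligned}
(P)\qquad \min\ & c_0^Tx\\
\text{s.t. } & g_j(x)=x^TQ_jx+c_j^Tx+h_j\le 0,\quad j=1,\dots,J,\\
& Ax\le b,\quad x\in\{0,1\}^n,
\end{aligned}
$$

where the $Q_j$ are real symmetric matrices, not necessarily positive semidefinite.

Since $x_i-x_i^2$ vanishes at binary points, multiples of it can be added to a quadratic function to make it convex. This idea goes back to Hammer and Rubin [8]. The multiples affect the continuous relaxation, so one looks for those that give the largest bound. For a quadratic objective, the relation of this question to SDP and Lagrangian relaxation was developed by Poljak, Rendl and Wolkowicz [13], and it underlies the QCR method of Billionnet, Elloumi and Plateau [2,3]. Galli and Letchford [5] treated quadratic constraints using at most one additional variable. Zheng, Pan and Cui [15] use no additional variable and instead append one convex surrogate constraint.

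The closest general result is due to Fujie and Kojima [4]. They identify the SDP relaxation of a QCQP with the relaxation by all convex aggregations of its constraints. A recent form is Lemma 1 of Wang and Kılınç-Karzan [14], proved by conic duality. It is also known that bounded SDP relaxations have no duality gap; see Josz and Henrion [10] and, for a related binary relaxation, Hu and Xu [9, Sect. 2.3]. Both again appeal to conic duality.

### 1.1 Motivation and contribution

The main result of [15], stated there as Theorems 2 and 3, is that a best surrogate constraint can be read off from an optimal solution of an SDP, and that its bound equals the Lagrangian bound. The proof dualizes each reformulation, arrives at an auxiliary problem with bilinear terms, removes these by rescaling, and dualizes again. It invokes the conic duality theorem twice.

The shortest alternative that we can assemble from the literature combines two easy inequalities, in the manner of [4], with one application of conic duality, as in [9,10]. The difficulty then lies in the cited theorem. Written out, that route requires computing the conic dual, verifying strict feasibility, proving a separation theorem, and showing that the separating hyperplane can be normalized. We keep the two easy inequalities and replace all the rest by one derivative and a compactness argument.

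Our contributions are the following.

- We prove the main result of [15] without any duality or separation theorem (Theorem 1). Its auxiliary theorem follows as a corollary.
- We need no constraint qualification, and infeasible relaxations are included.
- We show that the constraint qualification of [15] guarantees neither strict feasibility of the reformulations nor solvability of the SDP (Example 1).

The tools are classical. Beltrami [1] and McShane [11] obtained multipliers from quadratic penalties; see Haeser and dos Santos [7] for conic constraints, and Necoara, Patrascu and Glineur [12] for penalty methods when no optimal multiplier exists. The comparison of Lagrangian and surrogate bounds in Step 1 below is that of Greenberg and Pierskalla [6], and Step 2 is the easy inclusion of [4]. What we add is the direct argument for this theorem. Unlike the penalty proofs of the multiplier rule, it never takes a limit of multipliers, so these need not be bounded or normalized.

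Section 2 states and proves the theorem. Section 3 discusses the tightness and attainment of the bound, and Sect. 4 concludes.

**Notations** We write $v(\cdot)$ for the optimal value of a problem, understood as an infimum or supremum, with $\inf\emptyset=+\infty$. The all-ones vector is $e$, the $j$th unit vector is $e^j$, and $[a]_+=\max\{a,0\}$. For symmetric matrices, $M\bullet X=\operatorname{trace}(MX)$, and $M\succeq0$ means that $M$ is positive semidefinite. $\operatorname{Diag}(w)$ is the diagonal matrix with diagonal $w$, and $\operatorname{diag}(X)$ is the diagonal of $X$.

## 2 Finding the best QCR by semidefinite programming

We first recall the problems defined in [15], then write them in a common notation and compare their values.

### 2.1 The reformulations and the two semidefinite programs

For $u\in\mathbb R^J_+$ and $w\in\mathbb R^n$, define the surrogate function and its quadratic part by

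$$
S_{u,w}(x)=\sum_{j=1}^J u_jg_j(x)+\sum_{i=1}^n w_i(x_i-x_i^2),\qquad
H_{u,w}=\sum_{j=1}^J u_jQ_j-\operatorname{Diag}(w).
$$

Let $\Omega=\{(u,w)\mid u\ge0,\ H_{u,w}\succeq0\}$. If $\theta_j$ is the smallest eigenvalue of $Q_j$, then $(e^j,\theta_je)\in\Omega$. For $(u,w)\in\Omega$, consider the convex problem

$$
\begin{aligned}
(\overline{MP}(u,w))\qquad \min\ & c_0^Tx\\
\text{s.t. } & S_{e^j,\theta_je}(x)\le0,\quad j=1,\dots,J,\\
& S_{u,w}(x)\le 0,\\
& Ax\le b,\quad 0\le x\le e.
\end{aligned}
$$

Its binary feasible points are exactly those of $(P)$, so requiring $x\in\{0,1\}^n$ gives a QCR of $(P)$. A best QCR is one whose parameters solve

$$
(BR)\qquad \max_{(u,w)\in\Omega}\ v(\overline{MP}(u,w)).
$$

The SDP proposed in [15] for finding these parameters is

$$
\begin{aligned}
(CP)\qquad \max\ & \gamma:=-b^T\mu+\sum_{j=1}^J u_jh_j-e^T\lambda-\tau\\
\text{s.t. } & M:=\begin{pmatrix}H_{u,w}&\vartheta/2\\ \vartheta^T/2&\tau\end{pmatrix}\succeq0,\qquad (u,\mu,\lambda,\eta)\ge0,
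\end{aligned}
$$

in the variables $(u,w,\mu,\lambda,\eta,\tau)$, where $\vartheta=c_0+\sum_ju_jc_j+w+A^T\mu+\lambda-\eta$. Finally, the standard SDP relaxation of $(P)$ is

$$
\begin{aligned}
(SDP_0)\qquad \min\ & c_0^Tx\\
\text{s.t. } & Q_j\bullet X+c_j^Tx+h_j\le0,\quad j=1,\dots,J,\\
& \operatorname{diag}(X)=x,\quad Ax\le b,\quad 0\le x\le e,\quad X\succeq xx^T.
\end{aligned}
$$

The last constraint is the Schur complement form of $\begin{pmatrix}X&x\\x^T&1\end{pmatrix}\succeq0$.

### 2.2 A common notation

Let $q_1,\dots,q_N$ be the list of functions

$$
g_j(x),\qquad x_i-x_i^2,\qquad x_i^2-x_i,\qquad (Ax-b)_l,\qquad x_i-1,\qquad -x_i .
$$

For a quadratic $q(x)=x^TQx+c^Tx+h$, put $\hat q(x,X)=Q\bullet X+c^Tx+h$. This function is affine, and $\hat q(z,zz^T)=q(z)$. The set

$$
K=\{(x,X)\mid X\succeq xx^T\}
$$

is closed and convex, being defined by the inequalities $(a^Tx)^2\le a^TXa$, $a\in\mathbb R^n$. Problem $(SDP_0)$ minimizes $c_0^Tx$ over $K$ subject to $\hat q_k\le0$ for all $k$.

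Write a vector $y\in\mathbb R^N_+$ as $y=(u,w^+,w^-,\mu,\lambda,\eta)$ and put $w=w^+-w^-$. Every $w\in\mathbb R^n$ arises in this way. The Lagrangian is

$$
L_y(z)=c_0^Tz+\sum_{k=1}^N y_kq_k(z)=c_0^Tz+S_{u,w}(z)+\mu^T(Az-b)+\lambda^T(z-e)-\eta^Tz. \tag{1}
$$

Expanding gives $L_y(z)-\gamma=(z^T,1)\,M\,(z^T,1)^T$. By homogeneity and continuity, this is nonnegative for all $z$ exactly when $M\succeq0$. Since $\tau$ is free, we may use $\gamma$ as a variable in its place, and $(CP)$ reads

$$
\max\{\gamma\mid y\ge0,\ \ L_y(z)\ge\gamma\ \text{ for all } z\in\mathbb R^n\}. \tag{2}
$$

### 2.3 The main theorem

**Theorem 1** *For arbitrary data in $(P)$, the following hold.*

*(i) If $(u,w,\mu,\lambda,\eta,\tau)$ is feasible for $(CP)$ with objective value $\gamma$, then $(u,w)\in\Omega$ and $v(\overline{MP}(u,w))\ge\gamma$.*

*(ii) $v(CP)=v(BR)=v(SDP_0)$, where the common value may be $+\infty$.*

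*(iii) If $(u^*,w^*,\mu^*,\lambda^*,\eta^*,\tau^*)$ is optimal for $(CP)$, then $(u^*,w^*)$ is optimal for $(BR)$.*

*Proof* We show that $v(CP)\le v(BR)\le v(SDP_0)\le v(CP)$.

*Step 1: $v(CP)\le v(BR)$.* Take a point as in (i). The matrix $H_{u,w}$ is a principal block of $M\succeq0$, so $(u,w)\in\Omega$. If $x$ is feasible for $(\overline{MP}(u,w))$, then (2) and (1) give $\gamma\le L_y(x)\le c_0^Tx$. This proves (i) and the first inequality.

*Step 2: $v(BR)\le v(SDP_0)$.* Let $(x,X)$ be feasible for $(SDP_0)$, and let $(u,w)\in\Omega$. The inner product of two positive semidefinite matrices is nonnegative, so

$$
S_{u,w}(x)=\hat S_{u,w}(x,X)-H_{u,w}\bullet(X-xx^T)\le \hat S_{u,w}(x,X)\le0 .
$$

This applies in particular to the pairs $(e^j,\theta_je)$. Hence $x$ is feasible for every $(\overline{MP}(u,w))$, which proves the second inequality.

*Step 3: $v(SDP_0)\le v(CP)$.* For $\rho=1,2,\dots$ and $Z=(x,X)\in K$, define

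$$
F_\rho(Z)=c_0^Tx+\rho\sum_{k=1}^N[\hat q_k(Z)]_+^2 .
$$

Put $r=\max_i\sqrt{X_{ii}}$. From $X\succeq xx^T\succeq 0$ we get $|x_i|\le r$ and $|X_{il}|\le r^2$. One of the $\hat q_k$ is $X_{ii}-x_i$ for an index $i$ attaining $r$, so

$$
F_\rho(Z)\ge-\|c_0\|_1\,r+\rho\,[r^2-r]_+^2 .
$$

The right side tends to $+\infty$ with $r$. Thus $F_\rho$ has compact sublevel sets in $K$ and attains its minimum at some $\bar Z=(\bar x,\bar X)$.

Set $y_k=2\rho[\hat q_k(\bar Z)]_+\ge0$. For any $z\in\mathbb R^n$, the segment from $\bar Z$ to $(z,zz^T)$ lies in $K$. The derivative of $F_\rho$ at $\bar Z$ along this segment is therefore nonnegative:

$$
c_0^T(z-\bar x)+\sum_{k=1}^N y_k\big(q_k(z)-\hat q_k(\bar Z)\big)\ge0 .
$$

Rearranging,

$$
L_y(z)\ \ge\ c_0^T\bar x+2\rho\sum_{k=1}^N[\hat q_k(\bar Z)]_+^2\ \ge\ F_\rho(\bar Z)\qquad\text{for all } z\in\mathbb R^n .
$$

By (2), $F_\rho(\bar Z)\le v(CP)$.

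If $v(CP)=+\infty$, there is nothing to prove. Otherwise the sets $\{Z\in K\mid F_\rho(Z)\le v(CP)\}$ are nonempty, compact and decreasing in $\rho$, so they have a common point $(x,X)$. At this point $F_\rho$ stays bounded as $\rho\to\infty$, which forces $\hat q_k(x,X)\le0$ for all $k$. Thus $(x,X)$ is feasible for $(SDP_0)$, and $c_0^Tx\le v(CP)$. This proves (ii).

For an optimal solution of $(CP)$, parts (i) and (ii) give $v(\overline{MP}(u^*,w^*))\ge v(CP)=v(BR)$, which is (iii). □

*Remark 1* Parts (iii) and (ii) contain Theorems 2 and 3 of [15], respectively. There it is assumed that the continuous relaxation of $(P)$ has a relative interior feasible point. The proof above uses no such assumption.

*Remark 2* In [15], a quadratic objective $x^TQ_0x+c_0^Tx$ is handled by minimizing $c_0^Tx+t$ subject to $x^TQ_0x-t\le0$. The proof covers this continuous variable as well. Carry $t$ as a free coordinate that is not lifted, replace $K$ by $K\times\mathbb R$, and read $(CP)$ in the form (2), with the inequality required for all $(z,t)$.

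Only the compactness of the sublevel sets needs a new check. With $a=Q_0\bullet X=O(r^2)$, the new terms of $F_\rho$ satisfy $t+\rho[a-t]_+^2\ge a-1/(4\rho)$. The quartic term in $r$ still dominates, so $r$ is bounded on each sublevel set. Then $a$ is bounded, and so is $t$, because $t+\rho[a-t]_+^2\to+\infty$ as $|t|\to\infty$, uniformly for bounded $a$.

## 3 Tightness and attainment of the bound

By (2), $v(CP)=\sup_{y\ge0}\inf_zL_y(z)$. This is the Lagrangian bound of $(P)$, with the binary conditions dualized as quadratic constraints. Theorem 1 therefore also shows directly that $v(BR)$ is the Lagrangian bound.

Theorem 1 of [15] reduces $(BR)$ to an auxiliary problem $(CP_0)$. That problem is obtained from $(CP)$ by replacing $(u,w)$ with $(su,sw)$, where $s\ge0$ and $(u,w)\in\Omega$ are variables. We did not need it, but the reduction follows at once.

**Corollary 1** *For arbitrary data, $v(CP_0)=v(BR)$, and the pair $(u,w)$ in any optimal solution of $(CP_0)$ is optimal for $(BR)$.*

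*Proof* Take a feasible point of $(CP_0)$ with value $\gamma$. Theorem 1(i) and the identity $S_{su,sw}=sS_{u,w}$ give

$$
\gamma\le v(\overline{MP}(su,sw))\le v(\overline{MP}(u,w))\le v(BR).
$$

Choosing $s=1$ shows that $v(CP_0)\ge v(CP)=v(BR)$. Hence the values agree, and at an optimal solution the displayed inequalities are equalities. □

Theorem 1(iii), like Theorem 2 of [15], concerns a given optimal solution of $(CP)$. The next example shows that there may be none.

*Example 1* Let $n=2$ and $J=1$, with no constraints $Ax\le b$, and take

$$
c_0^Tx=x_1-x_2,\qquad g_1(x)=(x_1-x_2)^2-x_1(1-x_1)-x_2(1-x_2).
$$

Since $g_1(e/2)=-1/2$, the constraint qualification of [15] holds. Here $\theta_1=1$, and the first constraint of $(\overline{MP}(u,w))$ is $(x_1-x_2)^2\le0$. Thus no reformulation has a strictly feasible point, and each has bound $0$, attained at $x=0$. By Theorem 1, $v(CP)=0$.

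Suppose that $(CP)$ has an optimal solution, so that $L_y\ge0$ on $\mathbb R^2$ for some $y\ge0$. From $L_y(0)=-e^T\lambda$ and $L_y(e)=-e^T\eta$ we obtain $\lambda=\eta=0$. Then $0$ and $e$ both minimize

$$
L_y(z)=z_1-z_2+u_1(z_1-z_2)^2+\sum_{i=1}^2(w_i-u_1)z_i(1-z_i).
$$

The partial derivatives with respect to $z_1$ at these two points are $1+(w_1-u_1)$ and $1-(w_1-u_1)$. They cannot both vanish, which is a contradiction.

*Remark 3* Nonattainment costs arbitrarily little. If $(SDP_0)$ is feasible, its value is finite, so for every $\varepsilon>0$ problem $(CP)$ has a feasible point with value at least $v(SDP_0)-\varepsilon$. By Theorem 1(i), every such point gives a QCR whose bound is within $\varepsilon$ of $v(BR)$.

## 4 Concluding remarks

We have proved the main theorem of Zheng, Pan and Cui by a cycle of three inequalities. Two come from evaluating a quadratic function at a feasible point. The third comes from the first-order condition for a penalty function, whose minimum exists because the binary constraints control the diagonal of the lifted matrix. The equality of the bounds holds for all data, and every optimal solution of $(CP)$, when one exists, gives a best reformulation.
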